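# ON THE CONCAVITY OF THE FRACTILE CRITERION FOR LOGNORMAL AND OTHER NONLINEAR GAUSSIAN COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear program is considered whose objective coefficients are smooth functions of a standard normal vector. Every linear combination of the coefficients is assumed to have a Hessian whose Frobenius norm is at most η times the length of its gradient. Such an η exists for every nonsingular multivariate lognormal distribution. With α = Φ(−z), the α-fractile of the payoff is shown to be concave on the whole decision space when C₁η ≤ z ≤ log(1/η)/(100η), where C₁ is an absolute constant. On decisions whose payoff is convex in the normal vector, such as lognormal portfolios without short sales, it is concave for all z ≥ C₁ max(η, η³). Neither range depends on the dimension except through η. For small η, lognormal examples show that both ends of the first range are best possible up to constant factors. Consequences are drawn for the aspiration criterion and for the tradeoffs with expected payoff.

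## 1. INTRODUCTION

Suppose that an n-vector x satisfying Ax ≤ b must be chosen before a random vector p is observed, and that the payoff is pᵗx. Geoffrion [6] studied three deterministic versions of this problem:

(1) Maximize E(x) subject to Ax ≤ b,

(2) Maximize F_α(x) subject to Ax ≤ b,

(3) Maximize P_κ(x) subject to Ax ≤ b.

Here E(x) is the expected payoff, P_κ(x) = Prob(pᵗx ≥ κ), and F_α(x) = max{κ : P_κ(x) ≥ 1−α} is the α-fractile. His treatment of (2) and (3) assumes that p is multinormal, in which case F_α is concave for α < ½.

In the leading application, the portfolio problem of Roy [20] and Baumol [1], the standard model makes the *logarithms* of the coefficients multinormal. The coefficients are then skewed and dependent, and F_α has no closed form. Our purpose is to find levels α at which concavity survives such a nonlinear change of variables, and to show that the limits on these levels are real.

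Let ξ be a standard normal vector in Rᵐ and let p = p(ξ). We take each pᵢ to be *tame*: it is smooth, and it and each of its derivatives grow at most exponentially. No constant below depends on these growth rates. The quantitative assumption is that, for some η > 0,

(4) |∇²W| ≤ η|∇W| on Rᵐ, for every linear combination W of p₁, …, pₙ.

Bars denote the Euclidean norm of a vector and the Frobenius norm of a matrix. Throughout, α = Φ(−z) with z > 0, where Φ and φ are the standard normal distribution function and density.

Before stating the results we discuss (4) and review earlier work on the two criteria.

### The Curvature Bound

Let log p be multinormal with covariance matrix Σ. If W = yᵗp and wᵢ = yᵢpᵢ, then |∇W|² = wᵗΣw and |∇²W|² = wᵗ(Σ∘Σ)w, where ∘ is the entrywise product. For nonsingular Σ the best constant in (4) is therefore given by

η² = max over w ≠ 0 of wᵗ(Σ∘Σ)w / wᵗΣw.

If Σ is proportional to the length of the holding period, η is proportional to its square root.

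Suppose that Σ is a nonnegative combination of the matrices 1_I 1_Iᵗ, over index sets I any two of which are nested or disjoint. This covers market, sector and firm effects with unit loadings, and also the successive values of a geometric Brownian motion. Let σ² be the largest diagonal entry of Σ. Expand Σ∘Σ and assign each nested pair of sets to its smaller member. This shows that 2σ²Σ − Σ∘Σ is positive semidefinite, so η = √2·σ serves for every n.

Marginals other than the lognormal are also allowed. Let pᵢ = ψᵢ(Gᵢ), where G has standard normal components and is multinormal with nonsingular correlation matrix K. Suppose the ψᵢ are tame and |ψᵢ″| ≤ σ|ψᵢ′|. Schur's product theorem gives λ_max(K∘K) ≤ λ_max(K), so (4) holds with

η = σ (λ_max(K)/λ_min(K))^{1/2}.

This includes all the marginals of Johnson's system [12], in which ψᵢ is linear, exponential, a hyperbolic sine or a logistic function.

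### The Fractile Criterion

Concavity in the normal case goes back to Kataoka [13]. It extends to elliptical distributions [10], to symmetric log-concave distributions [15, 17], and to a class of heavier-tailed symmetric convex measures [2]. These results rely on symmetry.

Convexity of probabilistic constraints at sufficiently high reliability was studied by Henrion and Strugarek [11]. Laguel, van Ackooij, Malick and Matiussi Ramalho [16] treat nonlinear functions of an elliptical vector under generalized concavity hypotheses, and note that their thresholds may deteriorate with the dimension.

For lognormal portfolios, Gulisashvili and Tankov [9] found the asymptotics of the fractile as α → 0. Gach and Hochgerner [5], whose question is closest to ours, study its asymptotic shape as a function of the weights. Conservative convex approximations are also available [18]. The result below concerns the exact criterion at fixed levels. Its range of levels tends to the full normal range 0 < α < ½ as η → 0.

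### The Aspiration Criterion

By definition,

(5) P_κ(x) ≥ 1−α if and only if F_α(x) ≥ κ.

Geoffrion pointed out that the reciprocity between the two criteria reaches well beyond the normal case. It transfers concavity results for (2) to (3), as we shall see in Section 3.

## 2. THE CONCAVITY THEOREM

**Theorem 1:** There is an absolute constant C₁ such that the following hold whenever p is tame and satisfies (4).

(i). If C₁η ≤ z ≤ log(1/η)/(100η), then F_α is concave on Rⁿ.

(ii). If z ≥ C₁ max(η, η³), then F_α is concave on the convex cone of those x for which p(ξ)ᵗx is a convex function of ξ.

For lognormal coefficients the cone in (ii) contains every x ≥ 0. We have not computed C₁.

The proof writes the second derivative of F_α as an integral over the boundary of the shortfall region, and then as an integral over the region itself. Far from the median, the sign is forced by the small measure of the region. Near the median, it is found by comparison with the linear case.

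### Preliminaries

Let γ be the law of ξ, let 𝔼 denote expectation, and let ‖·‖_q be the norm of L^q(γ). The letter C denotes absolute constants that may change from line to line. We use four standard facts about locally Lipschitz functions h of at most exponential growth, with gradients of at most exponential growth.

(a) 𝔼[h² log(h²/𝔼h²)] ≤ 2𝔼|∇h|² (Gross [8]).

(b) If h is L-Lipschitz, then 𝔼 exp(s(h−𝔼h)) ≤ exp(s²L²/2) for all real s. This is Herbst's consequence of (a).

(c) ‖h−𝔼h‖_q ≤ C√q ‖∇h‖_q for q ≥ 2, also for vector-valued h (Maurey and Pisier [19]).

(d) Under γ conditioned on an open convex set, the variance of h is at most the mean of |∇h|² (Brascamp and Lieb [3]).

For a vector field X, write ∇X for its Jacobian matrix and put δX = ξ·X − div X. Then δ(hX) = hδX − X·∇h, and differentiation gives

(6) δX δY = X·Y + tr(∇X∇Y) + δ( YδX + (∇X)Y ).

This is the identity behind the weighted Reilly formula; see [14]. Integrating it over Rᵐ yields, for tame X,

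(7) ‖δX‖₂² ≤ ‖X‖₂² + ‖∇X‖₂².

By (4) and Gronwall's inequality, a combination W is either constant or has no critical point. In the second case log|∇W| is η-Lipschitz, so 1/|∇W| is tame.

Fix x for which S = pᵗx is nonconstant. Put

g = |∇S|, ν = −∇S/g, Ω = {S < t}, Γ = {S = t}.

Integrals over Ω are taken against γ, and integrals over Γ against surface measure weighted by the normal density. Since ν is the inward normal,

(8) ∫_Ω δY = ∫_Γ Y·ν for tame Y.

Define ⟨h⟩_t = ∫_Γ h/g. By the coarea formula this equals f(t)𝔼[h | S = t], where f is the density of S. In particular f is positive throughout the range of S.

### Differentiating the Fractile

The following formula is known [7]. We include its justification in the present setting.

**Lemma 1:** F_α is smooth near x. For a direction v, put t = F_α(x) and V = pᵗv − c, where the constant c is chosen so that ⟨V⟩_t = 0. Then the second derivative of F_α in the direction v is −Q/f(t), where

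Q = (d/ds)⟨V²⟩_s at s = t.

Equivalently, Q is the derivative of f(s)Var(pᵗv | S = s) at s = t.

**Proof:** By (8), ⟨h⟩_t = ∫_Ω δ(hν/g) for tame h. This is continuous in (x,t) by dominated convergence. Integration against test functions shows that ∫_Ω h has derivative ⟨h⟩_t in t and −⟨pᵢh⟩_t in xᵢ. If h depends on x, the term ∫_Ω ∂h/∂xᵢ is added. Each derivative is again an integral over Ω of a function that is tame, locally uniformly in x. Hence γ(Ω) is smooth in (x,t), and the implicit function theorem makes F_α smooth.

Now differentiate Prob(pᵗ(x+λv) < F_α(x+λv)) = α twice in λ. The first differentiation shows that the first derivative of F_α is c. The second gives the stated formula. The variance form follows because ⟨V⟩_s²/f(s) has zero derivative at s = t. ∎

We must therefore show that Q ≥ 0. Define the following functions on Rᵐ:

u = V/g, ρ = (t−S)/g, a = ∇log g,

β = ∇V·∇S/g², T = (∇V − β∇S)/g, R = |T|.

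Thus T·ν = 0. If R vanishes at a point, then V − β₀S is constant for some number β₀, and Q = 0. We assume henceforth that R > 0 everywhere.

Since ⟨V⟩_t = 0, replacing V by V − β₀(S−t) does not change Q. It also leaves T unchanged and replaces β by β − β₀. *We may therefore subtract any constant from β.*

At each point, apply (4) to S and to V − βS, with β frozen at its value there. This gives

|∇²S| ≤ ηg, |∇²V − β∇²S| ≤ ηgR.

Direct differentiation gives

g∇β = −(∇²V − β∇²S)ν + (∇²S)T,

∇T = (∇²V − β∇²S)/g + ν(∇β)ᵗ − Taᵗ.

Consequently

(9) |a| ≤ η, |∇ν| ≤ η, |∇β| ≤ 2ηR, |∇T| ≤ 4ηR.

We also have

(10) ∇u = T − βν − ua, ∇ρ = ν − ρa.

Put X = uν. By (9) and (10),

(11) ∇X = ν(T − βν)ᵗ + D₁, where |D₁| ≤ 2η|u|.

Let ‖·‖ without a subscript be the norm of L²(Ω,γ), and put

d = ‖δX‖, M = ‖u‖, r = ‖R‖, B = ‖β‖ + ηM.

**Lemma 2:** |Q − (d² − M²)| ≤ C( B(d+B) + ηMr ).

**Proof:** Differentiate ⟨V²⟩_t = ∫_Ω δ(V²ν/g) in t, holding V fixed. Since ν·∇V = −βg, we obtain

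Q = ∫_Γ ( u²δν + 2uβ + u² a·ν ).

Because ν has unit length, the normal component of XδX + (∇X)X is u²δν. So (6) and (8) give

∫_Γ u²δν = d² − M² − ∫_Ω tr(∇X∇X).

The square of the first term in (11) has trace β². The last integral is therefore at most C(B² + ηMr) in absolute value. For the remaining terms, (8), (9) and (10) give

|∫_Γ uβ| = |∫_Ω (βδX − X·∇β)| ≤ Bd + 2ηMr,

η∫_Γ u² = η∫_Ω (uδX − X·∇u) ≤ ηM(d+B). ∎

### Levels Far from the Median

**Lemma 3:** There is an absolute ε in (0, 1/20] with the following property. If k ≥ 1,

‖β‖ ≤ kr, and εz ≥ k(1+η) + k²η,

then Q ≥ 0.

**Proof:** We show that d dominates all the other quantities in Lemma 2. The constants C below do not depend on ε.

Let w be tame and vanish on Γ, and replace it by zero outside Ω. By Jensen's inequality, the left side of (a) is at least ‖w‖² log(1/α). Since α ≤ exp(−z²/2), it follows that ‖w‖ ≤ (2/z)‖∇w‖. Taking w = ρh and using (10), we get

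(z/2 − η)‖ρh‖ ≤ ‖h‖ + ‖ρ∇h‖

for tame scalar or vector h. Apply this in turn to T, β and u. With P = kr and y = zM, and using η ≤ z/20, we find

(12) ‖ρR‖ ≤ Cr/z, ‖ρβ‖ ≤ CP/z, ‖ρu‖ ≤ C(y+P)/z².

*A bound for P.* The field Y = ρT vanishes on Γ, so the last term of (6) integrates to zero over Ω. On Ω we have

∇Y = Tνᵗ + D₂, where |D₂| ≤ 5ηρR.

The square of Tνᵗ is zero. Applying (6) with both fields equal to Y gives

‖δY‖² ≤ (1+25η²)‖ρR‖² + 10ηr‖ρR‖ ≤ Cr²( (1+η)²/z² + η/z ) ≤ Cεr²/k².

Next apply (6) to X and Y. We have X·Y = 0, and the product of the leading terms of ∇X and ∇Y has trace R². Hence

r² ≤ d‖δY‖ + CηMr + Cη‖ρR‖(P + ηM).

Multiply by k/r, and use (12) and kη ≤ εz. The result is P ≤ C(√ε·d + εy + εP). For small ε, therefore,

(13) P ≤ C(√ε·d + εy).

*A bound for y.* Since ρu vanishes on Γ, (8) and (10) give

∫_Ω ρu δX = ∫_Ω X·∇(ρu) = M² − ∫_Ω ρu(β + 2u a·ν).

Thus M² ≤ ‖ρu‖(d + P + 2ηM). By (12) and (13),

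y² ≤ C(y+P)(d + P + εy) ≤ C(y+d)(d + εy).

For small ε this implies y ≤ Cd.

It follows that M ≤ Cεd, ηM ≤ Cεd, r ≤ P ≤ C√ε·d and B ≤ C√ε·d. Lemma 2 now yields Q ≥ (1 − C√ε)d², which is nonnegative for small ε. ∎

The next lemma supplies the number k.

**Lemma 4:** After a suitable constant is subtracted from β, the inequality ‖β‖ ≤ kr holds

(i). with k = max(1, 2η), if Ω is convex;

(ii). with k = C₂ exp(41ηz), if η ≤ 1 and z ≥ 2. Here C₂ ≥ 1 is absolute.

**Proof:** Part (i) follows from (d) and |∇β| ≤ 2ηR.

For (ii), arrange that 𝔼β = 0, and put R₀ = exp(𝔼 log R). By (9), log R is 4η-Lipschitz, so (b) gives ‖R‖_q ≤ R₀ exp(8qη²). Take q = 4z/η, and note that α ≥ exp(−2z²). By Hölder's inequality and (c),

‖β‖²/α ≤ α^{−2/q}‖β‖_q² ≤ Cηz·exp(65ηz)·R₀².

By (b) and Jensen's inequality, conditioning on Ω lowers the mean of an L-Lipschitz function by at most L√(2 log(1/α)) ≤ 2Lz. Apply this to log R and use Jensen's inequality again:

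r²/α ≥ R₀² exp(−16ηz).

Thus ‖β‖² ≤ C exp(82ηz)·r². ∎

### Levels Near the Median

A function whose Hessian is small relative to its gradient is nearly normally distributed; compare Chatterjee [4]. We need a version of this principle for Q, with an error linear in η.

**Lemma 5:** For each z₁ > 0 there are η₁ > 0 and C₃ such that Q ≥ 0 whenever η ≤ η₁ and C₃η ≤ z ≤ z₁.

**Proof:** In this proof constants may depend on z₁, and η is small. Scale V so that ‖R‖₂ = 1, and arrange that 𝔼β = 0. By (c) and (9),

‖R‖₄ ≤ |𝔼T| + ‖T − 𝔼T‖₄ ≤ 1 + Cη‖R‖₄,

so ‖R‖₄ ≤ 2. Hence ν, T and β are within Cη of their means in L⁴(γ). Because |ν| = 1, ‖T‖₂ = 1 and T·ν = 0, the vectors 𝔼ν and 𝔼T are within Cη of an orthonormal pair. After a rotation of coordinates, therefore,

(14) ‖ν − e₁‖₄ + ‖T − e₂‖₄ + ‖∇T‖₄ + ‖β‖₄ ≤ Cη.

Put ū = 𝔼u, N = (1+ū²)^{1/2} and z′ = −𝔼ρ. Apply (c) to (10), and absorb the terms ua and ρa. This gives

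(15) ‖u − ū − ξ₂‖₂ ≤ CηN, ‖ρ − ξ₁ + z′‖₂ ≤ Cη(1+|z′|).

Compare X with X₀ = (ū+ξ₂)e₁, for which δX₀ = ξ₁(ū+ξ₂). By (11), (14) and (15), both X − X₀ and its Jacobian have L²(γ) norm at most CηN. By (7), so does δX − δX₀. In particular d and M are at most CN, while B ≤ CηN and r ≤ 1. Lemma 2 gives

Q = ∫_Ω (ξ₁²−1)(ū+ξ₂)² + O(ηN²).

Put h = (ξ₁²−1)(2ū+ξ₂). The integrand equals N²(ξ₁²−1) + δ(he₂). By (8), ∫_Ω δ(hT) = 0. By (7) and (14), ‖δ(h(e₂−T))‖₂ ≤ CηN. Hence

(16) Q = N²( ∫_Ω (ξ₁²−1) + O(η) ).

It remains to compare Ω = {ρ > 0} with H = {ξ₁ > z}. Both sets have measure α. By (15) and Chebyshev's inequality,

Φ(−z₁) ≤ min(α, 1−α) ≤ C/z′² + Cη²,

so |z′| ≤ C. Thus w = ρ − ξ₁ + z′ satisfies ‖w‖₂ ≤ Cη.

The sets Ω and {ξ₁ > z′} differ only where |ξ₁−z′| ≤ η^{2/3} or |w| > η^{2/3}. This event has measure at most Cη^{2/3}. It follows that |z−z′| ≤ Cη^{2/3}, and that the symmetric difference Δ of Ω and H has measure at most Cη^{2/3}.

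On Δ we have |ξ₁−z| ≤ w̄, where w̄ = |w| + |z−z′| and ‖w̄‖₂ ≤ Cη^{2/3}. Since Ω and H have equal measure, we may add a constant to the integrand when comparing them. Therefore

|∫_Ω (ξ₁²−1) − ∫_H (ξ₁²−1)| ≤ ∫_Δ |ξ₁²−z²| ≤ ‖w̄‖₂² + 2z‖w̄‖₂ γ(Δ)^{1/2} ≤ Cη.

The integral over H equals zφ(z). By (16), Q ≥ N²(zφ(z₁) − Cη), which proves the lemma. ∎

### Proof of Theorem 1

Take z₁ = 8C₂²/ε in Lemma 5. Fix an absolute η₀ < min(1, η₁) so small that

3C₂²η^{−1/2} ≤ ε/(100η) for all η ≤ η₀.

Choose C₁ ≥ C₃ so that C₁η₀ exceeds both z₁ and log(1/η₀)/(100η₀). We first show that Q ≥ 0 at every admissible x whose payoff is nonconstant.

In case (i) the range of z is empty unless η ≤ η₀. If z ≤ z₁, Lemma 5 applies. Otherwise take k from Lemma 4(ii). If ηz ≤ 1/100, then k ≤ 2C₂ and

k(1+η) + k²η ≤ 8C₂² ≤ εz.

If ηz > 1/100, the upper bound on z gives k ≤ C₂η^{−1/2}, and

k(1+η) + k²η ≤ 3C₂²η^{−1/2} ≤ εz.

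In either event Lemma 3 applies.

In case (ii) the set Ω is convex. If z ≤ z₁, then η ≤ η₀ and Lemma 5 applies. Otherwise take k = max(1, 2η) from Lemma 4(i). Then

k(1+η) + k²η ≤ 8 max(1, η³) ≤ εz,

and Lemma 3 applies.

By Lemma 1, F_α is concave along every admissible segment that contains no constant payoff. Suppose finally that the payoff of x + λv is a constant c at λ = 0. Then F_α(x+λv) = c + λF_α(v) for λ ≥ 0, and F_α(x+λv) = c + λF_{1−α}(v) for λ ≤ 0. This function is concave because α < ½. ∎

## 3. INTERPRETING THE RANGE OF LEVELS

We first record what Theorem 1 implies for the reformulations. A feasible x is *efficient* for a pair of criteria if no feasible point improves one of them without worsening the other.

**Theorem 2:** Let p be tame and satisfy (4). Suppose every feasible payoff is a nonconstant convex function of ξ, and put α₀ = Φ(−C₁ max(η, η³)).

(i). For α ≤ α₀, problem (2) is a concave program. Every (E, F_α)-efficient point maximizes the concave function (1−λ)E + λF_α over the feasible set for some λ in [0,1]. Every maximizer with 0 < λ < 1 is efficient.

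(ii). Every local maximum of (3) with value at least 1−α₀ is global. Every (E, P_κ)-efficient point with P_κ = 1−α, where 0 < α ≤ α₀, maximizes E over the convex set {x : Ax ≤ b, F_α(x) ≥ κ}.

**Proof:** By Theorem 1, the pairs lying componentwise below some attainable (E, F_α) form a convex set. A supporting line at an efficient pair provides λ. The converse in (i) is immediate.

For (ii), suppose that P_κ(x) = 1−α with 0 < α ≤ α₀, and that P_κ(x′) > 1−α for a feasible x′. Each payoff has a positive density on its range, so F_α(x) = κ < F_α(x′). By concavity F_α > κ, and hence P_κ > 1−α, along the segment from x to x′ except at x. Thus x is not a local maximum. The last assertion follows from (5). ∎

The last theorem shows that each kind of restriction in Theorem 1 is needed, already for nonsingular lognormal distributions.

**Theorem 3:**

(i). For every η > 0 there are two lognormal coefficients satisfying (4) such that F_α is not concave on x ≥ 0 for any 0 < z < η.

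(ii). There is an absolute C₄ with the following property. For every 0 < σ ≤ ½ there are four lognormal coefficients satisfying (4) with η = C₄σ, such that F_α is not concave on R⁴ for any z ≥ 22 log(1/σ)/σ.

(iii). For every 0 < α < ½ there are three lognormal coefficients, with a nonsingular matrix Σ of arbitrarily small nonnegative entries, such that F_α is not concave on x ≥ 0.

**Proof:** (i). Let pᵢ = exp(ηξᵢ) for i = 1, 2, and take x = (1,0) and v = (0,1). Then Q = f′(t)Var(p₂), where t = exp(−ηz). The mode of f is exp(−η²), so Q < 0 when z < η. By Lemma 1, F_α has a positive second derivative in the direction v at x, and hence at nearby points of the open orthant.

(ii). For i = 1, 2 let

pᵢ = exp(σ(ξᵢ + ξ_{i+2})), p_{i+2} = exp(σ(2ξᵢ + ξ_{i+2})).

The matrix Σ is σ² times a fixed nonsingular matrix, so (4) holds with η = C₄σ. Consider the two payoffs Sᵢ = e^{σz}pᵢ − p_{i+2}. Each is negative exactly when ξᵢ > z, so each has α-fractile zero.

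Let J₁ be the event

ξ₁ > z + 1/(20z), ξ₃ > −2, ξ₂ < 2, ξ₄ < 2.

On J₁ we have S₁ ≤ −σe^{2σz−2σ}/(20z) and S₂ ≤ e^{σz+4σ}. With s = σz,

σe^{σz}/z = σ²eˢ/s ≥ σ²e^{s/2} ≥ σ^{−9} ≥ 512 > 20e^{6σ}.

Hence S₁ + S₂ < 0 on J₁. Since z ≥ 2 and φ(z) ≤ (z+1/z)α,

Prob(J₁) ≥ (15/16)Φ(2)³α > α/2.

The event obtained by exchanging the two pairs is disjoint from J₁ and has the same properties. Thus Prob(S₁+S₂ < 0) > α, and the average of the two payoffs has a negative α-fractile.

(iii). For any σ > 0 let

p₁ = exp(σξ₁), p₂ = exp(σξ₂), p₃ = exp(σ(ξ₁+ξ₂+τξ₃)).

Take x = (1,0,0) and v = (0,−c,1). The conditional variance of pᵗv given p₁ = s is a quadratic polynomial in s. As τ → 0, its coefficients tend to those of (s−c)²Var(p₂).

If c is slightly larger than t = F_α(x), then f(s)(s−c)² has a negative derivative at s = t. Hence Q < 0 for small τ > 0. For such τ the matrix Σ is nonsingular, and we conclude as in (i). ∎

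For small η, parts (i) and (ii) show that both ends of the range in Theorem 1(i) have the right order, as does the threshold in Theorem 1(ii). We do not claim that the term η³ is best possible for large η. Part (iii) shows that η cannot be replaced by a bound on the individual variances.

The two parts of Theorem 1 thus reflect a real difference. In a nonsingular lognormal market without short sales, the fractile problem is concave for every sufficiently conservative decision-maker. With short sales, a market of small curvature gives a concave problem over a wide band of levels, yet concavity can fail at all sufficiently small α.
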